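# Regularized Bilevel Optimal Control without Lower-Level Uniqueness: Generic Convergence along Regular Arcs and a Robust Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen and Mairet approximate a bilevel problem, whose lower level is a control-affine Mayer problem, by adding small controlled vector fields to the dynamics. Their convergence theorem assumes that the lower-level solution is always unique, or that each such solution is a limit of regularized ones. We prove that the same scheme converges without these hypotheses when the drift and the terminal cost lie outside a countable union of Lipschitz hypersurfaces, provided that one optimal parameter is regular. Regularity asks that the lower-level optimal trajectories for this parameter be injective, that the drift and the controlled fields be independent almost everywhere along them, and that they do not end at critical points of the cost. The theorem applies to generic members of an open set of problems on which both earlier hypotheses fail. Injectivity cannot be dropped: on an open set of planar problems, the scheme fails for every spanning auxiliary field of class $C^2$.

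*Keywords:* Bilevel optimization, optimal control, genericity, singular arcs.

*2020 Mathematics Subject Classification:* 49J15, 49J53, 49K40, 91A65.

## 1. Introduction

When an observed system is assumed to behave optimally, as in resource allocation models for microorganisms [12], fitting its parameters to data is a bilevel problem. The leader selects the parameter, and the follower solves an optimal control problem (OCP). If the dynamics is affine in the control, the follower's solution may contain bang and singular arcs whose arrangement is not known beforehand.

Bayen and Mairet [2] deal with this difficulty by applying the regularization of [18] to the lower level. The Pontryagin Maximum Principle (PMP) then gives the control as a feedback of the state and the costate. Their main result [2, Theorem 4.3] is the convergence of the regularized optimistic problems under either of the following hypotheses.

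**(H)** The lower-level OCP has exactly one solution for every parameter.

**(H″)** For every parameter, each lower-level solution is a limit of solutions to the regularized OCPs with that parameter.

They ask whether (H″) can be established [2, Remark 4.4], and they raise the question of uniqueness in their conclusion.

General approximation results without uniqueness usually modify the problem. They accept approximate responses or lift the constraints [10, 17], add a small multiple of the leader's cost to the follower's [11, 15], or use Gibbs measures [6]. Generic results are known in other settings. In generic bimatrix games, the leader's payoff does not depend on how the follower breaks ties [19]. Generic well-posedness of sup-inf problems is proved in [9] for a lower semicontinuous constraint map, a property that response maps typically lack. For a single OCP, generic uniqueness is obtained in [4, 5] with unconstrained controls and a strictly convex running cost, and in [8] by adding a cost linear in the control, which makes the solution bang-bang.

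Here we keep the scheme of [2] unchanged, and we perturb only the autonomous drift and the terminal cost, independently of the parameter. Our main result, Theorem 4.1, gives convergence outside a countable union of Lipschitz hypersurfaces, as soon as one optimal parameter is *regular* (Definition 2.2). The exceptional set is the same for all upper-level costs and all auxiliary fields. Several inputs are allowed, and the follower may break ties arbitrarily. Two examples show what is gained and why restrictions remain.

- There is an open set of problems, with all parameters regular, on which (H) and (H″) both fail. This answers the question of [2, Remark 4.4] negatively. In a variant, the data for which convergence fails disconnect a ball, so the exceptional set really has codimension one (Proposition 4.6).
- There is an open set of problems that violate regularity only through self-intersections, and on which the scheme fails for every spanning $C^2$ auxiliary field (Theorem 4.7).

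Section 2 studies the follower's responses for generic data, and Section 3 presents the regularization. Section 4 contains the convergence theorem and the examples. Section 5 lists some remaining questions.

## 2. The bilevel optimization problem

We write $|\cdot|$ for the Euclidean norm and treat costates as row vectors. As in [2], *strong-weak convergence* of arcs means uniform convergence together with weak $L^2$ convergence of the derivatives.

Fix $T>0$, $\xi\in\mathbb R^n$, a non-empty compact set $\Theta\subset\mathbb R^m$ and a $C^1$ function $\phi:\mathbb R^n\to\mathbb R$. The set $\mathcal U$ of measurable controls with values in the closed unit ball of $\mathbb R^q$ carries the weak $L^2$ topology, for which it is compact and metrizable. The maps $f_\theta:\mathbb R^n\to\mathbb R^n$ and $G_\theta:\mathbb R^n\to\mathbb R^{n\times q}$ satisfy the following hypotheses.

**(H1)** They are $C^1$ in $x$, and they and their Jacobians are continuous in $(\theta,x)$.

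**(H2)** They have at most linear growth in $x$, uniformly in $\theta$.

Joint continuity of the Jacobians replaces the Lipschitz dependence on $\theta$ assumed in [2].

To describe perturbations, fix $k\ge1$ and a linear subspace $Z\subset\mathbb R^n$. Unless otherwise stated, $Z=\mathbb R^n$. Let $X$ be the separable Banach space of $C^k$ maps $d=(h,\psi):\mathbb R^n\to Z\times\mathbb R$ that vanish at infinity together with their derivatives up to order $k$. For $(d,\theta,u)\in X\times\Theta\times\mathcal U$, let $x=x_{d,\theta,u}$ and $p=p_{d,\theta,u}$ solve

$$
\begin{cases}
\dot x=f_\theta(x)+h(x)+G_\theta(x)u, & x(0)=\xi,\\
\dot p=-p\,D_x\big(f_\theta+h+G_\theta u\big)(x), & p(T)=-\nabla(\phi+\psi)(x(T))^\top .
\end{cases}\tag{1}
$$

The follower's cost, value and solution set are

$$F(d,\theta,u):=(\phi+\psi)(x_{d,\theta,u}(T)),\qquad V_d(\theta):=\min_{\mathcal U}F(d,\theta,\cdot),\qquad S_d(\theta):=\operatorname*{argmin}_{\mathcal U}F(d,\theta,\cdot).$$

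Given a continuous function $J:\Theta\times C([0,T],\mathbb R^n)\to\mathbb R$, the optimistic bilevel problem is

$$\alpha(d):=\min\{J(\theta,x_{d,\theta,u})\ ;\ \theta\in\Theta,\ u\in S_d(\theta)\}.\tag{2}$$

In [2], $q=1$ and $J$ is a function of finitely many values $x(t_i)$.

**Lemma 2.1.** *(i) The map $(d,\theta,u)\mapsto(x,p)$ is continuous for the uniform norm.*

*(ii) For $\kappa=(h',\psi')\in X$, the derivative of $F$ with respect to $d$ in the direction $\kappa$ is*

$$\partial_\kappa F(d,\theta,u)=\psi'(x(T))-\int_0^Tp(t)\,h'(x(t))\,dt.\tag{3}$$

*It is continuous in $(d,\theta,u)$. For $d$ in a bounded set, $|\partial_\kappa F|\le L\|\kappa\|$ with a uniform constant $L$.*

*(iii) The map $(d,\theta)\mapsto S_d(\theta)$ has non-empty compact values and a closed graph, and it is upper semicontinuous. Problem (2) has a solution.*

*Proof.* For bounded $d$, Gronwall's lemma bounds $x$, $p$ and their derivatives. Along a convergent sequence $(d_j,\theta_j,u_j)$, Ascoli's theorem gives uniformly convergent subsequences. The integral form of (1) is affine in $u_j$ with uniformly convergent coefficients, so it passes to the limit. Uniqueness for (1) yields (i).

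The variation $y$ of $x$ in the direction $\kappa$ solves the linearized equation with source $h'(x)$ and $y(0)=0$. Thus $\frac{d}{dt}(py)=p\,h'(x)$, which gives (3) and (ii). Point (iii) follows from (i) and compactness. □

The existence argument is the standard one for optimistic problems, see [14].

**Definition 2.2.** A parameter $\theta$ is *regular* for $d$ if, for every $u\in S_d(\theta)$, the solution $(x,p)$ of (1) has the following properties.

**(R1)** The arc $x$ is injective on $[0,T]$.

**(R2)** For a.e. $t$, the vector $f_\theta+h$ and the columns of $G_\theta$ are linearly independent at $x(t)$.

**(R3)** For every $t$, the linear form $p(t)$ is not identically zero on $Z$.

When $Z=\mathbb R^n$, (R3) just says that $\nabla(\phi+\psi)(x(T))\ne0$. The feedback formula of [2] already needs a non-zero costate. Regularity places no restriction on the number of solutions or on their switching structure.

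**Definition 2.3.** A pair $(\bar\theta,\bar u)$ with $\bar u\in S_d(\bar\theta)$ is *enforceable* if, for all neighborhoods $O$ of $\bar\theta$ and $W$ of $\bar u$, there is $\theta\in O$ with $S_d(\theta)\subset W$.

If $S_d(\bar\theta)$ is a singleton, the pair is enforceable. Enforceability of all pairs means that $S_d$ is a minimal upper semicontinuous compact-valued map, see [7].

A *Lipschitz hypersurface* is a set $\{y+\ell(y)\kappa\ ;\ y\in Y\}$, where $Y\subset X$ is a closed hyperplane, $\kappa\notin Y$, and $\ell:Y\to\mathbb R$ is Lipschitz. We call a set *thin* if countably many such hypersurfaces cover it. A Lipschitz hypersurface is closed and meets each line with direction close to $\kappa$ at most once. Consequently, thin sets are meagre, and they are null for every non-degenerate Gaussian measure on $X$.

The next lemma is the key step. Perturbations that vanish exactly on a chosen orbit are familiar from Lagrangian dynamics, see [13]. In (3), however, the perturbation is weighted by the costate of each competing trajectory, so its effect has no fixed sign. We overcome this by working backward from the terminal time.

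**Lemma 2.4.** *Let $\theta$ be regular for $d$, and let $\bar u\in S_d(\theta)$. There is $\kappa\in X$ such that*

$$\partial_\kappa F(d,\theta,u)>\partial_\kappa F(d,\theta,\bar u)=0\qquad\text{for all }u\in S_d(\theta)\setminus\{\bar u\}.$$

*Proof.* Set $K:=S_d(\theta)$ and $\Lambda_\kappa:=\partial_\kappa F(d,\theta,\cdot)$. Write $(x_u,p_u)$ for the solution of (1), and $(\bar x,\bar p)$ when $u=\bar u$. Put $\Gamma:=\bar x([0,T])$ and

$$K_\tau:=\{u\in K\ ;\ x_u=\bar x\text{ on }[\tau,T]\}.$$

This set is compact. If $u\in K_\tau$, then (R2) gives $u=\bar u$ a.e. on $[\tau,T]$, so $p_u(\tau)=\bar p(\tau)$. In particular, $K_0=\{\bar u\}$.

Call $\tau\in[0,T]$ *good* if some $\kappa\in X$ satisfies

$$\Lambda_\kappa(\bar u)=0,\qquad \Lambda_\kappa\ge0\ \text{ on }K,\qquad \Lambda_\kappa>0\ \text{ on }K\setminus K_\tau .\tag{4}$$

We must show that $0$ is good.

*Step 1: there is a smallest good time.* The time $T$ is good: take $\kappa=(0,\psi')$ with $\psi'(x)=|x-\bar x(T)|^2$ on a ball containing all trajectories. Let $\tau$ be the infimum of the good times, and choose good times $\tau_j\to\tau$. Rescale the corresponding directions so that $\|\kappa_j\|\le2^{-j}$. Since $\bigcap_jK_{\tau_j}=K_\tau$, the direction $\kappa:=\sum_j\kappa_j$ satisfies (4). Suppose for contradiction that $\tau>0$.

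*Step 2: the costates have a common sign near $\bar x(\tau)$.* By (R3), choose $z\in Z$ with $\bar p(\tau)z<0$. For $r\ge0$, consider the compact set

$$M_r:=\{(u,t)\in K\times[0,T]\ ;\ |x_u(t)-\bar x(\tau)|\le r,\ p_u(t)z\ge0\}.$$

If $u\in K_\tau$ and $x_u(t)=\bar x(\tau)$, then $t=\tau$ by (R1), and hence $p_u(t)z<0$. Thus $M_0$ is disjoint from $K_\tau\times[0,T]$. By compactness, so is $M_r$ for some $r>0$. Let $K'$ be the projection of this $M_r$ on $K$. It is compact and disjoint from $K_\tau$.

*Step 3: a new direction.* Take a smooth function $\rho\ge0$ that is positive exactly on the bounded open set $B(\bar x(\tau),r)\setminus\Gamma$. For $\kappa':=(\rho z,0)$, formula (3) reads

$$\Lambda_{\kappa'}(u)=-\int_0^T\rho(x_u(t))\,p_u(t)z\,dt.$$

This vanishes at $\bar u$. For $u\in K\setminus K'$, it is non-negative, and it is zero only if $\rho\circ x_u\equiv0$. On $K'$, the function $\Lambda_\kappa$ is bounded below by a positive constant. For small $\eta>0$, it follows that $\Lambda_{\kappa+\eta\kappa'}\ge0$ on $K$, and that each zero $u\in K$ satisfies $u\in K_\tau$ and $\rho\circ x_u\equiv0$.

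Speeds are uniformly bounded. Hence there is $\delta\in(0,\tau]$ such that $x_u([\tau-\delta,\tau])\subset\Gamma$ for every such zero $u$.

*Step 4: the parametrization is determined.* For such a $u$, the map $\sigma:=\bar x^{-1}\circ x_u$ is continuous and injective on $[\tau-\delta,\tau]$, and $\sigma(\tau)=\tau$. Since $x_u$ is injective and equals $\bar x$ on $[\tau,T]$, we have $\sigma(t)<\tau$ for $t<\tau$. So $\sigma$ is increasing, and invariance of length gives

$$\int_t^\tau|\dot x_u|=\int_{\sigma(t)}^\tau|\dot{\bar x}|.$$

By (R2), both speeds are positive a.e. An absolutely continuous increasing function with a.e. positive derivative has an absolutely continuous inverse (Zarecki's theorem, see [16]). Therefore $\sigma$ and $\sigma^{-1}$ are absolutely continuous, being compositions of monotone absolutely continuous functions. The chain rule now gives, for a.e. $t$ and with the fields evaluated at $x_u(t)$,

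$$f_\theta+h+G_\theta u(t)=\dot\sigma(t)\big(f_\theta+h+G_\theta\bar u(\sigma(t))\big).$$

By (R2), $\dot\sigma=1$ a.e. Thus $\sigma(t)=t$ and $u\in K_{\tau-\delta}$. This makes $\tau-\delta$ good, a contradiction. □

**Theorem 2.5.** *There is a thin set $E\subset X$ such that, if $d\notin E$ and $\bar\theta$ is regular for $d$, then $(\bar\theta,\bar u)$ is enforceable for every $\bar u\in S_d(\bar\theta)$.*

The covering argument is in the spirit of Zajíček's work on convex functions [20]. Minimizing over $\theta$ in (6) below allows one exceptional set to serve all parameters.

*Proof.* Fix a countable dense subset of $X$ and a countable base of open balls of $X$. In each of $\Theta$ and $\mathcal U$, consider the non-empty finite unions of closed balls with rational radii and centers in a fixed countable dense set.

Consider the tuples $(\Omega,Q,B_0,B_1,\kappa,c)$ made of a basic ball $\Omega\subset X$, such unions $Q\subset\Theta$ and $B_0,B_1\subset\mathcal U$, a vector $\kappa$ of the dense set and a rational $c>0$, which satisfy

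$$\partial_\kappa F(d,\theta,u_1)-\partial_\kappa F(d,\theta,u_0)\ge c\qquad\text{for all }(d,\theta,u_0,u_1)\in\Omega\times Q\times B_0\times B_1.\tag{5}$$

There are countably many. For each of them, define on $\Omega$

$$\Delta(d):=\min_{\theta\in Q}\Big[\min_{B_0}F(d,\theta,\cdot)-\min_{B_1}F(d,\theta,\cdot)\Big].\tag{6}$$

Let $E$ be the union of the zero sets of these functions.

*The set $E$ is thin.* By (5), $\kappa\neq0$, so we may write $X=Y\oplus\mathbb R\kappa$ with $Y$ closed. Let $d_i=y_i+t_i\kappa\in\Omega$ for $i=1,2$, with $t_1\le t_2$. Integrate the derivative of $F(\cdot,\theta,u_0)-F(\cdot,\theta,u_1)$ along $[d_1,d_2]$, and then take the extrema in (6). This gives

$$\Delta(d_2)-\Delta(d_1)\le-c(t_2-t_1)+2L\|y_2-y_1\|.$$

The zero set of $\Delta$ is therefore the graph of a $2L/c$-Lipschitz function on a subset of $Y$. Such a function extends to a Lipschitz function on $Y$.

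*The set $E$ contains all exceptional data.* Suppose that $\bar\theta$ is regular for $d$ and that $(\bar\theta,\bar u)$ is not enforceable. There are open sets $O\ni\bar\theta$ and $W\ni\bar u$ such that $S_d(\theta)\setminus W\ne\emptyset$ for every $\theta\in O$.

By Lemma 2.4, some $\kappa$ makes $\partial_\kappa F(d,\bar\theta,\cdot)-\partial_\kappa F(d,\bar\theta,\bar u)$ positive on the compact set $S_d(\bar\theta)\setminus W$. By Lemma 2.1(ii), we may take $\kappa$ in the dense set. Continuity then provides a tuple satisfying (5), in which $\Omega$, $Q$, $B_0$ and $B_1$ are neighborhoods of $d$, $\bar\theta$, $\bar u$ and $S_d(\bar\theta)\setminus W$ respectively.

By upper semicontinuity, we can shrink $Q$ so that $Q\subset O$ and $S_d(\theta)\subset W\cup B_1$ for all $\theta\in Q$. Then $B_1$ meets $S_d(\theta)$ for every $\theta\in Q$. The bracket in (6) is thus non-negative on $Q$. It vanishes at $\bar\theta$, because $\bar u\in B_0$. Hence $\Delta(d)=0$ and $d\in E$. □

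**Corollary 2.6.** *If $d\notin E$ and every parameter is regular for $d$, then the pairs $(\theta,u)$ with $S_d(\theta)=\{u\}$ are dense in the graph of $S_d$.*

*Proof.* The sets $\{\theta\ ;\ \operatorname{diam}S_d(\theta)<1/j\}$ are open by upper semicontinuity and dense by enforceability. By Baire's theorem, $S_d$ is single-valued on a dense set. If an open set $O\times W$ meets the graph, then $\{\theta\in O\ ;\ S_d(\theta)\subset W\}$ is open and non-empty, so it meets this dense set. □

In particular, taking $\Theta$ to be a point shows that a regular Mayer problem has a unique optimal control outside a thin set of data.

## 3. Regularization of the lower-level OCP

In this section, $d$ is fixed and omitted from the notation. Let $\widetilde G_\theta$ be a matrix of auxiliary vector fields satisfying (H1)–(H2). For $\varepsilon\in(0,1]$, the regularized system of [2, 18] is

$$\dot x=f_\theta(x)+h(x)+G_\theta(x)u+\varepsilon\widetilde G_\theta(x)v,\qquad x(0)=\xi,\qquad |u|^2+|v|^2\le1.\tag{7}$$

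For $w=(u,v)$, denote its solution by $x^\varepsilon_{\theta,w}$. The cost, value and solution set are denoted by $F^\varepsilon$, $V^\varepsilon$ and $S^\varepsilon$. Lemma 2.1 applies to (7) as well. The following spanning condition is used only where it is mentioned.

**(H3)** The matrix $(G_\theta(x),\widetilde G_\theta(x))$ is square and invertible for all $(\theta,x)$.

**Lemma 3.1.** *There is a constant $C$, independent of $(\varepsilon,\theta,w)$, such that*

$$\|x^\varepsilon_{\theta,w}-x_{\theta,u}\|_\infty+|F^\varepsilon(\theta,w)-F(\theta,u)|\le C\varepsilon\|v\|_{L^1},\qquad V(\theta)-CT\varepsilon\le V^\varepsilon(\theta)\le V(\theta).\tag{8}$$

*Suppose that $\varepsilon_j\to0$ and $F^{\varepsilon_j}(\theta_j,w_j)\le V(\theta_j)+o(1)$, as is the case when $w_j\in S^{\varepsilon_j}(\theta_j)$. Along a subsequence, $(\theta_j,u_j)$ converges to some $(\theta,u)$ with $u\in S(\theta)$, and $x^{\varepsilon_j}_{\theta_j,w_j}$ converges strongly-weakly to $x_{\theta,u}$.*

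*Proof.* Gronwall's lemma gives the first estimate. The second follows from it and from the admissibility of $(u,0)$. The last assertion follows from compactness, (8), the continuity of $F$ and $V$, and the uniform bound on velocities. □

**Lemma 3.2.** *Assume (H3). If a regularized optimal trajectory does not end at a critical point of $\phi+\psi$, then its control is*

$$w=\frac{(pG_\theta(x),\ \varepsilon p\widetilde G_\theta(x))^\top}{|(pG_\theta(x),\ \varepsilon p\widetilde G_\theta(x))|},\tag{9}$$

*where $p$ is its costate. If the fields are moreover $C^2$ in $x$, no other optimal trajectory has the same endpoint.*

*Proof.* The costate never vanishes, so the maximization condition of the PMP gives (9), as in [2, Proposition 3.1]. For $C^2$ fields, the resulting state-costate system is locally Lipschitz on $\{p\ne0\}$. Its terminal data are determined by $x(T)$. □

The regularization only benefits controls that leave room for $v$. This gives a general obstruction to (H″).

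**Proposition 3.3.** *Assume (H3). Suppose that $S(\theta)$ contains a control $\bar u$ with $|\bar u|=1$ a.e. Suppose that it also contains a control $u'$, with non-zero costate, such that $|u'|<1$ on a set of positive measure. Then $x_{\theta,\bar u}$ is not a uniform limit of trajectories $x^{\varepsilon_j}_{\theta,w_j}$ with $\varepsilon_j\to0$ and $w_j\in S^{\varepsilon_j}(\theta)$.*

*Proof.* Let $(x',p')$ correspond to $u'$. Almost everywhere on $\{|u'|<1\}$, the PMP gives $p'G_\theta(x')=0$, so $b:=(p'\widetilde G_\theta(x'))^\top\neq0$ by (H3). Set $v:=\sqrt{1-|u'|^2}\,b/|b|$ on this set and $v:=0$ elsewhere. As in (3), the derivative of $F^\varepsilon(\theta,(u',v))$ at $\varepsilon=0$ is $-\int_0^Tb\cdot v<0$. Hence $V^\varepsilon(\theta)\le V(\theta)-c\varepsilon$ for some $c>0$ and all small $\varepsilon$.

Suppose that a sequence as in the statement exists. Since $G_\theta$ is injective, $u_j$ converges weakly to $\bar u$. Therefore

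$$\limsup_j\|v_j\|_{L^2}^2\le T-\liminf_j\|u_j\|^2_{L^2}\le T-\|\bar u\|_{L^2}^2=0.$$

By (8), $V^{\varepsilon_j}(\theta)\ge V(\theta)-o(\varepsilon_j)$, a contradiction. □

## 4. Convergence analysis and illustration

The optimistic and pessimistic values of the regularized bilevel problem are

$$\alpha_\varepsilon(d):=\min_{\theta\in\Theta}\ \min_{w\in S_d^\varepsilon(\theta)}J(\theta,x^\varepsilon_{\theta,w}),\qquad \beta_\varepsilon(d):=\inf_{\theta\in\Theta}\ \max_{w\in S_d^\varepsilon(\theta)}J(\theta,x^\varepsilon_{\theta,w}).$$

The first is the one studied in [2]. Any rule for choosing among the follower's optimal responses gives a value between the two.

**Theorem 4.1.** *Assume (H1)–(H2), and let $E$ be the thin set of Theorem 2.5, which depends neither on $J$ nor on $\widetilde G$. Suppose that $d\notin E$ and that (2) has a solution $(\theta^*,u^*)$ with $\theta^*$ regular for $d$. Then:*

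*(i) Both $\alpha_\varepsilon(d)$ and $\beta_\varepsilon(d)$ tend to $\alpha(d)$ as $\varepsilon\downarrow0$.*

*(ii) Let $w_\varepsilon\in S_d^\varepsilon(\theta_\varepsilon)$ and $x_\varepsilon:=x^\varepsilon_{\theta_\varepsilon,w_\varepsilon}$ satisfy $J(\theta_\varepsilon,x_\varepsilon)\le\beta_\varepsilon(d)+o(1)$, as optimistic solutions do. Then $J(\theta_\varepsilon,x_\varepsilon)\to\alpha(d)$. Every sequence $\varepsilon_j\downarrow0$ has a subsequence along which $\theta_{\varepsilon_j}\to\theta$ and $x_{\varepsilon_j}\to x_{d,\theta,u}$ strongly-weakly, where $(\theta,u)$ solves (2).*

*For an arbitrary $d\in X$, the same conclusions hold without regularity whenever some solution of (2) is enforceable.*

*Proof.* By Theorem 2.5, $(\theta^*,u^*)$ is enforceable, and we use nothing else.

Lemma 3.1 and the continuity of $J$ give $\liminf\alpha_\varepsilon(d)\ge\alpha(d)$. Let $\eta>0$. The inequality $J(\theta,x_{d,\theta,u})<\alpha(d)+\eta$ holds near $(\theta^*,u^*)$. By enforceability, there is $\theta$ for which it holds for *every* $u\in S_d(\theta)$. Applying Lemma 3.1 with this fixed $\theta$, we obtain

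$$\limsup_{\varepsilon\downarrow0}\beta_\varepsilon(d)\le\limsup_{\varepsilon\downarrow0}\max_{w\in S_d^\varepsilon(\theta)}J(\theta,x^\varepsilon_{\theta,w})\le\alpha(d)+\eta.$$

Since $\alpha_\varepsilon\le\beta_\varepsilon$, (i) follows. In (ii), $J(\theta_\varepsilon,x_\varepsilon)$ lies between $\alpha_\varepsilon(d)$ and $\beta_\varepsilon(d)+o(1)$, so it tends to $\alpha(d)$. The limits given by Lemma 3.1 are feasible for (2) and have cost $\alpha(d)$. □

The last assertion shows that (H) is needed only at one optimal parameter. Regularity can often be checked without solving any OCP.

**Corollary 4.2.** *(i) Suppose that there is a $C^1$ function $\zeta$ such that, for every $\theta$ and at every point reached by the unperturbed system with this parameter:*

- *$\nabla\phi\ne0$;*
- *$f_\theta$ and the columns of $G_\theta$ are independent;*
- *$\nabla\zeta\cdot(f_\theta+G_\theta u)>0$ for all $|u|\le1$.*

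*Then the conclusions of Theorem 4.1 hold for every small $d\notin E$, every $J$ and every $\widetilde G$.*

*(ii) Let the fields and the perturbations depend on $(t,x)$, with (H1)–(H2) understood in these variables, and let $G_\theta$ have rank $q$ everywhere. Outside a thin set of perturbations, the conclusions of Theorem 4.1 hold provided that, at some optimal parameter, $\nabla_x(\phi+\psi)$ is non-zero at all optimal endpoints.*

*Proof.* In (i), the three conditions hold on a compact set of pairs $(\theta,x)$, so they persist for small $d$. The function $\zeta$ then increases along trajectories, and every parameter is regular.

In (ii), add $t$ to the state and take $Z=\{0\}\times\mathbb R^n$. Condition (R1) is automatic, and (R2) reduces to the rank condition. The $x$-component of the costate solves a homogeneous linear equation, which gives (R3). □

**Remark 4.3.** Consider the microalgae model [2, (22)], with state $(c,p,z)$, and suppose that $c$, $p$ and $1-c-p$ are initially positive. Each of these quantities satisfies an inequality $\dot y\ge-Cy$, so it stays positive. Then $\dot z<0$, the controlled field is a non-zero multiple of $\partial_p$, and $\phi=z$. After the fields are modified away from the reachable set, Corollary 4.2(i) applies with $\zeta=-z$. The conclusion concerns generic perturbations of this model, and it does not certify the unperturbed one.

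For the data that Theorem 4.1 leaves out, convergence can be recovered by changing the follower's cost. The device is Molodtsov's [11, 15], and we only record the scale that it requires here.

**Proposition 4.4.** *Let $d\in X$ be arbitrary, and let the follower minimize $F^\varepsilon+\lambda_\varepsilon J$, where $\lambda_\varepsilon>0$, $\lambda_\varepsilon\to0$ and $\varepsilon/\lambda_\varepsilon\to0$. Then conclusions (i) and (ii) of Theorem 4.1 hold for this modified scheme.*

*Proof.* Since $J$ is bounded on admissible trajectories, every response satisfies $F^\varepsilon\le V+O(\lambda_\varepsilon)$, so Lemma 3.1 applies. Let $(\theta^*,u^*)$ solve (2). Comparing any response $w$ at $\theta^*$ with $(u^*,0)$ and using (8), we get $J(\theta^*,x^\varepsilon_{\theta^*,w})\le\alpha(d)+CT\varepsilon/\lambda_\varepsilon$. We conclude as in Theorem 4.1. □

### 4.1. An open set of problems on which (H) and (H″) fail

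In both examples, $n=2$, $q=1$, $k\ge2$, $Z=\mathbb R^2$ and $\Theta=[-1,1]$. We write $g$ for $G$. We fix a smooth function $e$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$.

We use the following *closeness property*, which follows from Lemma 2.1 and compactness. If $d$ is small, every optimal pair $(x,p)$ at a parameter $\theta$ is uniformly close to an unperturbed optimal pair at a parameter close to $\theta$.

We also need a consequence of the classical computation on singular arcs, see [3]. Here $[f,g]:=Dg\,f-Df\,g$.

**Lemma 4.5.** *Let $f,g$ be $C^2$, and let $(x,p,u)$ satisfy the PMP for $\dot x=f+ug$, $|u|\le1$. Set $a_0:=p[f,[f,g]](x)$ and $a_1:=p[g,[f,g]](x)$. Suppose that $|a_0|<a_1$ on a compact interval $I$. Then the zeros of $\nu:=pg(x)$ in $I$ form an interval $I_0$, possibly empty. The control is constant and equal to $\pm1$ on each of the at most two components of $I\setminus I_0$. In the interior of $I_0$, we have $p[f,g](x)=0$, and $|u|<1$ a.e.*

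*Proof.* We have $\dot\nu=p[f,g](x)$ and $\ddot\nu=a_0+ua_1$, while $u=\operatorname{sign}\nu$ wherever $\nu\neq0$. So $|\nu|$ is convex on each subinterval of $I$ where it is positive. Such a subinterval cannot lie between two zeros. In the interior of $I_0$, we have $\dot\nu=0$ and $u=-a_0/a_1$. □

Write $x=(s,r)$, and take $T=1$, $\xi=0$ and

$$f_\theta=(\exp(-W_\theta),0),\qquad g=(0,1),\qquad \phi=-s+r^2(1-r),$$

$$W_\theta=r^2(r-s)^2+e(\theta)r^2+e(-\theta)(r-s)^2 .$$

**Proposition 4.6.** *There is an open ball $\mathcal B\subset X$ centered at $0$ with the following properties, for all auxiliary fields satisfying (H3).*

*(i) For every $d\in\mathcal B$, all parameters are regular, while (H) and (H″) both fail.*

*(ii) If $\Theta$ is replaced by $\{0\}$ and $J=|x(\frac12)-(\frac12,\frac12)|^2$, then $\liminf\alpha_\varepsilon(d)>\alpha(d)$ on a relatively closed set that disconnects $\mathcal B$.*

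*Proof.* Regularity for small $d$ follows as in Corollary 4.2(i), with $\zeta=s$.

For $d=0$, we have $|r|\le1$ and $s(1)\le1$, so the cost is at least $-1$. Equality requires $W_\theta\equiv0$ along the trajectory. The optimal pairs are therefore:

- type I, for $\theta\ge0$: $x=(t,0)$ and $p=(1,0)$;
- type II, for $\theta\le0$: $x=(t,t)$ and $p=(1,1)$.

The costates are constant because $Df_\theta=0$ on $\{W_\theta=0\}$. For small $d$, every optimal pair is close to one of these two, and we give it the same type.

For type II, $\nu$ is close to $1$, so $u\equiv1$. For the unperturbed pair of type I, we have $a_0=0$ and $a_1=2t^2+2e(\theta)\ge\frac12$ on $[\frac12,1]$. So Lemma 4.5 applies on this interval to all pairs of type I. Their bang arcs are short, since $|r|$ is small and $|\dot r|\ge\frac12$ on such arcs. Hence $|u|<1$ on a set of positive measure.

The sets of parameters admitting a solution of type I and of type II are closed, and they cover $[-1,1]$. They contain $1$ and $-1$ respectively, so they intersect. At a common parameter, (H) fails, and (H″) fails by Proposition 3.3. This proves (i).

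For (ii), let $\mathcal B_{\rm I}$ and $\mathcal B_{\rm II}$ be the sets of $d\in\mathcal B$ admitting a solution of the given type at $\theta=0$. They are relatively closed and cover $\mathcal B$. Neither equals $\mathcal B$, as one sees by adding to $\phi$ a small positive bump at $(1,0)$ or at $(1,1)$. So their intersection disconnects $\mathcal B$. On this intersection, $\alpha(d)$ is close to $0$. By Proposition 3.3, all limits of regularized solutions have type I, so $\liminf\alpha_\varepsilon(d)$ is close to $\frac14$. □

### 4.2. Robust failure in the presence of self-intersections

**Theorem 4.7.** *There are a planar problem with smooth data and nowhere vanishing $g$, and an open ball $\mathcal B\subset X$ centered at $0$, such that for every $d\in\mathcal B$:*

*(i) conditions (R2) and (R3) hold for all optimal trajectories and all parameters;*

*(ii) for every auxiliary field that satisfies (H3) and is $C^2$ in $x$, we have $\alpha(d)\le1$ and $\alpha_\varepsilon(d)\ge3$ for all small $\varepsilon$.*

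The follower runs four laps of a circuit with two routes. A singular arc allows it to change routes at no cost, whereas the regularized follower cannot alternate. The last step adapts the classical argument against double crossings of minimizers, see [1].

*Proof.* **1. Construction.** Use coordinates $(s,r)\in(\mathbb R/10\mathbb Z)\times[-50,50]$ for the point $(51+r)\exp(2\pi is/10)$ of a planar annulus. Along trajectories, we lift $s$ to $\mathbb R$. Choose smooth $10$-periodic functions $b,\chi\ge0$ such that, over one period:

- $b$ is positive exactly on $(3,7)$, $b(5)=1$ and $|b'|\le1$;
- $\chi=1$ on $[-2,2]$ and $\chi=0$ on $[3,7]$.

Let $\omega$ be smooth, with $\omega(s+10)=\omega(s)+2\pi$, $\omega=0$ on $[-2,7]$ and $\omega'>0$ on $(7,8)$. Set

$$W_\theta=\chi r^2+(r^2-b^2)^2+e(\theta)(r-b)^2+e(-\theta)(r+b)^2,$$

$$f_\theta=(1-\eta W_\theta)\,\partial_s,\qquad g=\cos\omega\,\partial_r-\mu\sin\omega\,\partial_s .$$

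Here $\eta>0$ is such that $\eta W_\theta\le1/44$ on the annulus, and $\mu\ge0$ is small. Take $T=44$, $\xi=(-2,0)$, and a smooth $\phi$ equal to $-s$ on the sector $40\le s\le45$. Finally, let

$$J=\sum_{i=1}^4|x(10i-3)-y_i|^2,\qquad\text{where } y_i\text{ has coordinates }(5,(-1)^{i+1}).$$

For small $\mu$, $d$ and $\varepsilon$, all trajectories stay in $|r|<45$ and satisfy $\dot s\ge\frac12$. The extension of the fields outside the annulus is therefore immaterial, and we take it smooth and bounded. For $\mu>0$, the field $g$ has no zero on the annulus, and its winding number is $1-1=0$. Viewed as a complex function, it has a smooth logarithm. Extending this logarithm with compact support gives a nowhere vanishing extension of $g$. Its rotation by $\pi/2$ is then an auxiliary field satisfying (H3).

When $\mu=0$ and $d=0$, we have $s(T)\in[41,42]$, with $s(T)=42$ exactly when $W_\theta$ vanishes along the trajectory. So the optimal trajectories are

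$$s=t-2,\qquad r=\sigma_ib(s)\ \text{ for }10(i-1)\le s\le10i,\qquad i=1,\dots,4,$$

with $r=0$ at other times and with costate $p=(1,0)$. The *pattern* $\sigma\in\{\pm1\}^4$ is arbitrary for $\theta=0$. All its signs are $+$ for $\theta>0$, and all are $-$ for $\theta<0$. The alternating pattern $(+,-,+,-)$ gives $J=0$, and every other pattern gives $J\ge4$.

Treating $\mu$ as an additional parameter, we apply the closeness property and fix a small $\mu>0$ and a small ball $\mathcal B$. Each optimal trajectory is then close to one of the above and inherits its pattern. By Lemma 3.1, the same holds for regularized optimal trajectories, uniformly in $\theta$, when $d\in\mathcal B$ is fixed and $\varepsilon$ is small.

From now on, $f$ and $\phi$ include the perturbation. Condition (R3) holds because $p$ is close to $(1,0)$. Near the optimal trajectories, $\det(f,g)$ is $C^1$-close to $(1-\eta W_\theta)\cos\omega$, and $\cos\omega$ has simple zeros. Since $\dot s\ge\frac12$, the determinant has only isolated zeros along these trajectories. This gives (R2) and proves (i).

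**2. Exchange of arcs.** Fix $\theta$, and consider either the original or the regularized OCP. No arc of an optimal trajectory can be replaced by an admissible arc with the same ends whose duration is shorter by some $\delta\in(0,1]$. Indeed, by autonomy, the new trajectory would reach $x(T)$ at time $T-\delta$. This point is close to $(42,0)$, so following the drift for the remaining time would strictly decrease $\phi$.

Consequently, if two arcs of optimal trajectories have the same ends and their durations differ by at most $1$, then the durations are equal. Substituting one arc for the other gives an optimal trajectory.

**3. The original problem admits the alternating pattern.** For $j=0,\dots,4$, let $I_j:=[10j+1,10j+3]$. On these intervals, the trajectories with $\mu=0$ and $d=0$ satisfy $a_0=0$ and $a_1=\eta\,\partial_r^2W_\theta\ge2\eta$. Hence Lemma 4.5 applies on $I_j$ to every optimal trajectory of the perturbed problem.

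As before, its bang arcs in $I_j$ are short. It is therefore singular when it crosses $s=10j$. At that point, the non-zero costate annihilates $g$ and $[f,g]$, so $\det(g,[f,g])=0$.

On the segment $\{s=0,\ |r|\le1\}$, this determinant is $C^1$-close to $-\eta\,\partial_rW_\theta$, whose derivative in $r$ is at most $-2\eta$. So it has at most one zero there, which we call $P_\theta$. Thus all optimal trajectories for $\theta$ pass through the same point $P_\theta$ at $s=0,10,\dots,40$. Each of the four laps between these passages has a duration close to $10$.

The sets of parameters admitting an optimal trajectory with $\sigma_1=+1$ and with $\sigma_1=-1$ are closed, and they cover $[-1,1]$. They contain $1$ and $-1$ respectively. At a common parameter, we thus have a lap of each sign. By step 2, we may substitute these two laps alternately for the four laps of an optimal trajectory. The result is optimal and has the alternating pattern. Hence $\alpha(d)\le1$.

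**4. The regularized problem does not.** Suppose that a regularized optimal trajectory has the alternating pattern, and write it as a graph $r=R(s)$. The function $R(s+10)-R(s)$ is negative at $5$, positive at $15$ and negative at $25$. So it has zeros $s_1\in(5,15)$ and $s_2\in(15,25)$.

The arcs over $[s_1,s_2]$ and $[s_1+10,s_2+10]$ have the same ends in the plane, and both durations are close to $s_2-s_1$. By step 2, substituting the second arc for the first gives an optimal trajectory with the same endpoint. It differs from the initial one, because its value at $s=15$ is $R(25)\ne R(15)$. This contradicts Lemma 3.2.

All regularized optimal trajectories therefore have other patterns, and $\alpha_\varepsilon(d)\ge3$. □

## 5. Concluding remarks

For problems with a regular optimal parameter, the scheme of [2] converges outside a thin set of data, even where (H) and (H″) fail robustly. The reason is that the leader can enforce an approximation of any optimal response at that parameter by changing the parameter slightly.

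With self-intersections, this mechanism can break down on an open set of autonomous data. Convergence is restored by generic time-dependent perturbations, under the conditions of Corollary 4.2(ii), or by the modified cost of Proposition 4.4.

We do not know whether (R2) can be removed from Theorem 4.1. The theorem gives no rate of convergence, and terminal constraints are not covered.
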